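# The Size of ng-Neighborhoods Needed to Match k-Cycle Elimination

Claude

*Autonomous unpublished manuscript*

Column-generation methods for vehicle routing usually relax the requirement that routes be elementary. Two standard relaxations are $k$-cycle elimination and ng-routes. We ask how large the ng-neighborhoods must be, when they are chosen optimally for the instance, for the ng-route lower bound to reach the $k$-cycle bound. We study acyclic discretized networks with at most $w$ resource states per customer and show that the required size is bounded independently of the number of customers. For $w\ge3$, the worst-case size is exactly $w$ for $k=2$ and exactly $4w$ for $k=3$. For every $k\ge2$ it lies between $(C_k-1)w$ and $54^{\lceil k/2\rceil}w$, where $C_k$ is the Catalan number, so it is $2^{\Theta(k)}w$. Suitable neighborhoods can be computed from optimal dual prices by one run of a labeling algorithm. We also construct instances on which only complete neighborhoods reach the $k$-cycle bound. A lower bound of the same type holds for the vehicle-routing problem with sufficiently wide time windows, if the triangle inequality is not imposed.

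*Key words:* shortest paths; cycle elimination; ng-routes; column generation; vehicle routing

## 1. Introduction

The pricing problem in branch-and-price algorithms for vehicle routing is an elementary shortest-path problem with resource constraints (ESPPRC), which is strongly NP-hard (Dror 1994). Most algorithms therefore admit some routes with cycles. Irnich and Villeneuve (2006) showed how to forbid all cycles of length at most $k$ while increasing the number of labels per resource state by a factor that depends only on $k$. Baldacci et al. (2011) proposed a different compromise, the ng-route relaxation. Each customer receives a neighborhood, and a route remembers a visited customer for as long as that customer belongs to the neighborhoods along the way.

In practice, ng-routes have largely replaced $k$-cycle elimination, although neither relaxation contains the other. In a complete digraph, ng-routes exclude all 2-cycles only if every neighborhood contains every customer. Excluding the same routes is, however, more than column generation needs. What matters is the value of the linear program. This leads to our question: *how large must the neighborhoods be for the ng-route bound to be at least the $k$-cycle bound?*

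Let $\Delta(k,w)$ be the worst-case answer over instances with at most $w$ resource states per customer, where the neighborhoods may depend on the instance. It is not obvious that this number is finite. We prove, for $w\ge3$,

$$\Delta(2,w)=w,\qquad \Delta(3,w)=4w,\qquad (C_k-1)\,w\;\le\;\Delta(k,w)\;\le\;54^{\lceil k/2\rceil}\,w, \tag{1}$$

where $C_k=\binom{2k}{k}/(k+1)$. The base of the exponential thus lies between $4$ and $\sqrt{54}<7.35$. We do not determine it in general. For instances whose routes have at most $2k-1$ customer visits, it is exactly $4$.

Section 2 fixes the notation, and Section 3 reviews related work. Section 4 gives a condition under which ng-routes are no cheaper than routes without short cycles. Sections 5 and 6 prove the upper and lower bounds. Section 7 contains two extensions, Section 8 treats the vehicle-routing problem with time windows (VRPTW), and Section 9 concludes.

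## 2. Route Relaxations in Discretized Networks

We use discretized networks as in Irnich and Villeneuve (2006, Section 7.3). Let $V=\{1,\dots,n\}$ be the set of customers. An *instance* is a finite acyclic digraph with rational arc costs $c$, a source $s$, and a sink $t$, in which every node lies on an $s$-$t$ path. Every node $\sigma\ne s,t$ is a *state* of one customer $\tau(\sigma)$. It stands for that customer together with a vector of resource values other than cost. The *width* of the instance is the largest number of states of one customer.

All paths start at $s$, and a *route* is a path ending at $t$. A path has a sequence of customers $(v_1,\dots,v_p)$. It contains a *cycle of length* $j-i$ if $v_i=v_j$ with $i<j$. It is *$k$-cycle-free* if it has no cycle of length at most $k$, and *elementary* if it has no cycle.

A *neighborhood system* $\mathcal N=(N_v)_{v\in V}$ consists of sets with $v\in N_v\subseteq V$. Its *size* is $\max_v|N_v\setminus\{v\}|$. The trivial path $(s)$ is an *ng-path* with empty memory. An ng-path $P$ with memory $\Pi(P)$ may be extended to a state $\sigma$ of customer $v$ if $v\notin\Pi(P)$. The new memory is

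$$\Pi(P,\sigma)=(\Pi(P)\cap N_v)\cup\{v\}. \tag{2}$$

An *ng-route* is an ng-path followed by an arc to $t$. Our lower bounds use the following consequence of (2).

**(F)** Suppose that a route visits customer $a$ twice and every other customer at most once. If $a\notin N_v$ for some customer $v$ between the two visits, then the route is an ng-route.

For a set $\mathcal R$ of routes, the master program is

$$\min\Big\{\sum_{R\in\mathcal R}c(R)\lambda_R:\ \sum_{R\in\mathcal R}a_{vR}\lambda_R=1\ \ (v\in V),\ \ \lambda\ge0\Big\}, \tag{3}$$

where $a_{vR}$ counts the visits of $R$ to $v$. We assume that (3) is feasible with elementary routes. Its value is denoted by $lb(k)$ for the $k$-cycle-free routes and by $lb(\mathcal N)$ for the ng-routes.

The system $\mathcal N$ *matches* $k$-cycle elimination if $lb(\mathcal N)\ge lb(k)$. The number $\Delta(k,w)$ is the least $\Delta$ such that every instance of width at most $w$ has a matching system of size at most $\Delta$. Throughout, $k\ge2$.

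Adding a constant to every arc that enters a state shifts all values of (3) equally. The negative costs used in Section 6 are therefore only a convenience.

## 3. A Review of ng-Routes and Label Bounds

Neighborhoods are traditionally formed from nearest customers (Baldacci et al. 2011). They can also be enlarged in response to cycles found during the computation (Roberti and Mingozzi 2014, Martinelli et al. 2014). A recent preprint (arXiv:2612.19839) compares distance-based neighborhoods with neighborhoods selected by the costs of 2-cycles. For a computational comparison with $k$-cycle elimination, see Poggi and Uchoa (2014). We know of no earlier bound on $\Delta(k,w)$.

For $k$-cycle elimination itself, Irnich and Villeneuve (2006) describe the forbidden extensions of a path by a *hole set*. They prove that at most $k(k-1)!^2$ labels per resource vector are useful, and they observe that $k!$ can occur. Fluschnik et al. (2024) obtain representative families of size $(ek)^k$ for the equivalent notion of locally rainbow walks. Section 4 builds on the hole-set point of view.

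The algebraic tool in Section 5.2 is known. It goes back to the skew two-families theorem (Frankl 1982) and its proof by resultants (Blokhuis 1990). Fomin et al. (2016) prune partial solutions by keeping a minimum-weight basis. Jansen and Nederlof (2019) apply such rank arguments to products of differences.

Our lower-bound instances are related to cross-intersecting set-pair systems with exponentially many points (Tuza 1985). Here the sets must also be ordered along routes so that the required intersections produce short cycles, using only a few states per customer.

## 4. Hole Sets and Supports

It is useful to allow rules slightly more general than $k$-cycle elimination. A *rule of period* $g$ is a map $\varphi:\mathbb Z\to\mathbb Z$ with $\varphi(i)\ge i$ and $\varphi(i+g)=\varphi(i)+g$. A path is *$\varphi$-free* if $v_i\ne v_j$ whenever $i<j\le\varphi(i)$. The rule $\varphi(i)=i+k$, of period 1, is $k$-cycle elimination.

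A *word* is a finite sequence $Q=(q_1,q_2,\dots)$ of customers and wildcards "$\cdot$". It need not correspond to a path. A path with customers $(v_1,\dots,v_p)$ *blocks* $Q$ if

$$v_i=q_j\quad\text{for some } 1\le i\le p \text{ and } j\ge1\text{ with } p+j\le\varphi(i).$$

The blocked words play the role of the hole set. For $X\subseteq V$, let $Q|X$ be the word obtained by replacing every customer outside $X$ by a wildcard.

Fix arbitrary arc costs $\bar c$. For a node $\sigma\neq t$ and a residue $r$ modulo $g$, the *bucket* $(\sigma,r)$ consists of the $\varphi$-free paths that end at $\sigma$ and have $p\equiv r$ customer visits. Put

$$val(\sigma,r,Q)=\min\{\bar c(P): P\text{ is in bucket }(\sigma,r)\text{ and does not block }Q\},$$

with $\min\emptyset=\infty$. A set $X$ *supports* the bucket if

$$val(\sigma,r,Q)=val(\sigma,r,Q|X)\quad\text{for all words }Q.$$

Every superset $Y$ of a support $X$ is a support, because $(Q|Y)|X=Q|X$.

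The next lemma shows that it suffices to remember supports. The resulting ng-routes may still contain short cycles, but such cycles cannot lower the minimum cost.

**Lemma 1** *Suppose that $N_{\tau(\sigma)}$ supports $(\sigma,r)$ for every state $\sigma$ and residue $r$. Then for every ng-route there is a $\varphi$-free route whose $\bar c$-cost is no greater.*

**Proof:** We prove the following claim by induction on $p$. If $P$ is an ng-path with $p$ customer visits ending at $\sigma$, and the word $Q$ contains no customer of $\Pi(P)$, then

$$val(\sigma,p,Q)\le\bar c(P). \tag{4}$$

The claim holds for $P=(s)$, which blocks no word.

Let $P'=(P,\sigma')$ be an ng-path with $v=\tau(\sigma')$, and let $Q$ avoid $\Pi(P')$. Put $Q'=Q|N_v$. By (2), the word $Q'$ contains neither $v$ nor a customer of $\Pi(P)$. Since $v\notin\Pi(P)$, the word $(v,Q')$ avoids $\Pi(P)$.

By induction, bucket $(\sigma,p)$ contains a path $L$ with $\bar c(L)\le\bar c(P)$ that does not block $(v,Q')$. Hence $(L,\sigma')$ is $\varphi$-free. Its old positions do not block $Q'$, and neither does its last position, because $v$ does not occur in $Q'$. The support property now gives

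$$val(\sigma',p+1,Q)=val(\sigma',p+1,Q')\le\bar c(L,\sigma')\le\bar c(P').$$

This proves (4). For an ng-route $(P,t)$, apply (4) to the empty word and append the arc to $t$. $\square$

We use Lemma 1 with reduced costs. Let $\pi$ be an optimal dual solution of (3) for a route set $\mathcal R$ that contains all $\varphi$-free routes. Obtain $\bar c$ by subtracting $\pi_v$ from every arc that enters a state of $v$.

**Corollary 1** *If $\mathcal N$ satisfies the hypothesis of Lemma 1 for these reduced costs, then $lb(\mathcal N)$ is at least the value of (3) for $\mathcal R$.*

**Proof:** All $\varphi$-free routes have nonnegative reduced cost. By Lemma 1, so do all ng-routes. Thus $\pi$ is dual feasible for the ng-route master, and $lb(\mathcal N)\ge\sum_v\pi_v$. $\square$

## 5. Upper Bounds on the Size of the Neighborhoods

### 5.1. The Cases $k=2$ and $k=3$

For $\varphi(i)=i+k$ there is one bucket per state. When $k\le3$, its support can be described directly.

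**Theorem 1** *For all $w$, we have $\Delta(2,w)\le w$ and $\Delta(3,w)\le4w$.*

**Proof:** By Corollary 1, it suffices to support each bucket of a customer $v$ by $v$ and one further customer if $k=2$, or four if $k=3$. Empty buckets need nothing.

Order the paths of a nonempty bucket by nondecreasing $\bar c$-cost, and let $L_1$ be the first. Write $p_1,p_2$ for the customers one and two positions before the last customer of a path. Customers that do not exist are omitted from all sets and patterns below.

If $v$ is among the first $k$ entries of $Q$, then every path blocks both $Q$ and $Q|X$ whenever $v\in X$. We may therefore ignore such words.

For $k=2$, a path blocks $Q$ exactly when $q_1=p_1$. Let $a$ be the customer $p_1$ of $L_1$, and let $X=\{v,a\}$. If $q_1=a$, then $Q$ and $Q|X$ are blocked by the same paths. Otherwise $L_1$ blocks neither word. Hence $X$ is a support.

For $k=3$, a path blocks $Q$ exactly when $q_1\in\{p_1,p_2\}$ or $q_2=p_1$. Let $L_1$ have $(p_1,p_2)=(a,a')$. If $a$ does not exist, $\{v\}$ is a support. Otherwise $L_1$ blocks exactly the words that begin with one of the patterns

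$$(a,\cdot),\qquad(a',\cdot),\qquad(\cdot,a).$$

For each pattern $F$, regarded as a word, let $L(F)$ be the first path that does not block $F$, if there is one. Let $X$ consist of $v$, $a$, $a'$, the customers $p_1$ of $L(a,\cdot)$ and $L(a',\cdot)$, and the customers $(p_1,p_2)=(b,b')$ of $L(\cdot,a)$.

We check that $X$ is a support. If $L_1$ does not block $Q$, then both $Q$ and $Q|X$ have value $\bar c(L_1)$. Otherwise both words match some pattern $F$, and there are three cases.

- If $L(F)$ does not exist, both values are infinite.
- If $L(F)$ does not block $Q$, both values equal $\bar c(L(F))$.
- If $L(F)$ blocks $Q$, it does so at the wildcard position of $F$. That entry of $Q$ lies in $X$, so $Q$ and $Q|X$ have the same first two entries.

It remains to count. Every path before $L(\cdot,a)$ has $p_1=a$. In particular, $X\subseteq\{v,a,a'\}$ if $L(\cdot,a)$ does not exist.

Otherwise put $A=\{a,a'\}$ and $B=\{b,b'\}$. For $u\in A\setminus B$, the path $L(\cdot,a)$ does not block $(u,\cdot)$. Thus $L(u,\cdot)$ is this path or an earlier one, and it contributes nothing outside $\{a,b\}$. Each $u\in A\cap B$ contributes at most one more customer. Therefore

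$$|X\setminus\{v\}|\le|A\cup B|+|A\cap B|\le4. \qquad\square$$

### 5.2. A Labeling Algorithm That Finds Supports

Consider any rule $\varphi$ and a path $P$ with $p$ customer visits. Call an integer $i\le p$ *active* if its *horizon* $\varphi(i)-p$ is positive. The number $n_\eta$ of active positions with horizon $\eta$ depends only on the residue $r$ of $p$.

Put $x_i=v_i$ for $i\ge1$ and $x_i=-1$ for $i\le0$. For a word $Q$, put $y_j=q_j$ if this entry exists and is a customer, and $y_j=0$ otherwise. Then $P$ blocks $Q$ if and only if

$$F(P,Q)=\prod_{i\text{ active}}\ \prod_{j=1}^{\varphi(i)-p}(x_i-y_j)$$

is zero.

Let $e_0,\dots,e_{n_\eta}$ be the elementary symmetric functions of the $x_i$ with horizon $\eta$. For fixed $j$, the product of the corresponding factors $x_i-y_j$ is linear in $e_0,\dots,e_{n_\eta}$. The product over $j=1,\dots,\eta$ is therefore a linear combination of the $\binom{n_\eta+\eta}{\eta}$ monomials of degree $\eta$ in these quantities. Multiplying over all horizons gives

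$$F(P,Q)=\langle\psi(P),\chi_r(Q)\rangle\quad\text{in dimension}\quad d_r=\prod_{\eta\ge1}\binom{n_\eta+\eta}{\eta}, \tag{5}$$

where $\psi(P)$ lists the products of one such monomial for each horizon.

**Algorithm 1** (\* Construction of neighborhoods \*)

```
1: (INPUT) Instance, arc costs c̄, rule φ of period g.
2: LET U(s,0) := {(s)} and let all other sets U(σ,r) be empty.
3: FOR EACH state σ in topological order and each residue r
4:    FORM all φ-free one-arc extensions to σ of paths in sets U(σ',r-1).
5:    FOR EACH such path P, by nondecreasing c̄-cost
6:       IF ψ(P) is not in the span of {ψ(L) : L ∈ U(σ,r)}
7:          THEN ADD P to U(σ,r).
8: (OUTPUT) For each v, the set N_v consisting of v and all customers
   at active positions of paths in the sets U(σ,r) with τ(σ) = v.
```

**Lemma 2** *Algorithm 1 keeps at most $d_r$ paths in $U(\sigma,r)$, and its output satisfies the hypothesis of Lemma 1.*

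**Proof:** The first assertion follows from linear independence.

We show by induction in topological order that every finite value $val(\sigma,r,Q)$ is attained in $U(\sigma,r)$. This is clear at $s$. Let $(P,\sigma)$ attain the value, where $P$ ends at $\sigma'$, and put $v=\tau(\sigma)$. Since $P$ does not block $(v,Q)$, some $L\in U(\sigma',r-1)$ with $\bar c(L)\le\bar c(P)$ does not block it either.

The path $(L,\sigma)$ is thus formed in step 4. Its last position has the same customer and horizon as that of $(P,\sigma)$, so it does not block $Q$. If it is discarded, its vector is a linear combination of the vectors of kept paths of no greater cost. By (5), one of these paths has $F\ne0$ at $Q$. That path attains the value.

Finally, all active customers of a path in $U(\sigma,r)$ lie in $N_v$. Such a path blocks $Q$ if and only if it blocks $Q|N_v$. Hence $N_v$ supports the bucket. $\square$

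### 5.3. Upper Bound for General $k$

For $\varphi(i)=i+k$, the dimension (5) is factorial in $k$. Corollary 1, however, allows any stronger rule. We choose one in which many positions share a horizon.

**Theorem 2** *Consider an instance of width at most $w$.*

*(a) Some system of size at most $54^{\lceil k/2\rceil}w$ matches $k$-cycle elimination. Given an optimal dual solution for $lb(k)$, it can be computed in time $2^{O(k)}$ times a polynomial in the encoding length of the network and the dual solution.*

*(b) If every route has at most $\ell$ customer visits, some system of size at most $\ell\,2^{\ell-1}w$ attains the elementary bound, and so matches $k$-cycle elimination for every $k$.*

**Proof:** (a) Let $g=\lceil k/2\rceil$ and $\varphi(i)=g(\lceil i/g\rceil+2)$. This rule divides the positions into blocks of length $g$ and forbids repetitions within three consecutive blocks. Since $\varphi(i)\ge i+2g\ge i+k$, every $\varphi$-free route is $k$-cycle-free. By Lemma 2 and Corollary 1, the output of Algorithm 1 matches $k$-cycle elimination.

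Take $r\in\{1,\dots,g\}$. The $r$ positions of the current block have horizon $3g-r$. The two preceding blocks have horizons $2g-r$ and $g-r$, and earlier positions are inactive. Hence

$$d_r=\binom{3g}{r}\binom{3g-r}{g}\binom{2g-r}{g}=\binom gr\frac{(3g)!}{g!^3}.$$

The sequence $u_g=(3g+1)!/(g!^3\,27^g)$ satisfies $u_0=1$ and

$$\frac{u_{g+1}}{u_g}=\frac{(3g+2)(3g+4)}{(3g+3)^2}<1.$$

Thus $(3g)!/g!^3\le27^g/(3g+1)$. Every path has at most $3g$ active positions, so one state contributes at most

$$3g\sum_{r=1}^g d_r\le 3g\cdot2^g\cdot\frac{27^g}{3g+1}<54^g$$

customers. The vectors have dimension $2^{O(k)}$, and their entries have $O(k^2\log(n+1))$ bits. Gaussian elimination gives the stated running time.

(b) Use $\varphi(i)=\ell\lceil i/\ell\rceil$, whose $\varphi$-free routes are exactly the elementary ones. For $1\le r<\ell$ there are $r$ active positions, all with horizon $\ell-r$. For $r=\ell$ there are none. One state therefore contributes at most $\sum_r r\binom\ell r=\ell\,2^{\ell-1}$ customers. Apply Lemma 2 and Corollary 1 to the elementary master. $\square$

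## 6. Lower Bounds on the Size of the Neighborhoods

A lower bound must account for the ability of ng-routes to exclude long cycles. We therefore construct many profitable routes, each with exactly one repeated customer.

### 6.1. A Search Tree of Dyck Prefixes

Consider the $C_k$ Dyck words with $k$ letters U and $k$ letters D. In such a word, no prefix contains more letters D than U. Write $u(a)$ and $d(a)$ for the numbers of letters U and D in a prefix $a$. Both letters can follow $a$ exactly when

$$d(a)<u(a)<k. \tag{6}$$

These prefixes are the branching nodes of a binary trie with $C_k$ leaves, so there are $m=C_k-1$ of them. They form a binary tree $T$. The descendants of $a$ that continue with D make up its left subtree, and those that continue with U make up its right subtree. Number the nodes $1,\dots,m$ in in-order, so that $T$ is a binary search tree.

The *ascending chain* of $a$ consists of $a$ and its larger ancestors, listed toward the root. The *descending chain* consists of $a$ and its smaller ancestors, also listed toward the root. Their numbers of nodes are $p(a)$ and $q(a)$. Deleting the first node of a chain leaves the chain of the same kind of its second node.

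Each larger ancestor of $a$ accounts for a letter D of $a$. Each smaller ancestor accounts for a letter U other than the first. Consequently,

$$p(a)\le d(a)+1\le k-1,\qquad q(a)\le u(a)\le k-1. \tag{7}$$

Let $S(a,b)$ be the sequence formed by the ascending chain of $a$, one middle customer, and the descending chain of $b$.

**Lemma 3** *If $a\le b$, then $S(a,b)$ contains a cycle of length at most $k$. If the middle customer is neither $a$ nor an ancestor of $a$, then $S(a,a)$ contains $a$ twice and every other customer at most once.*

**Proof:** The lowest common ancestor $z$ of $a$ and $b$ satisfies $a\le z\le b$, so it lies on both chains. Its occurrence on the ascending chain is $p(z)$ positions before the middle customer.

Suppose that $z$ is the $j$th node of the descending chain of $b$. The tree path from $z$ to $b$ turns right $j-1$ times. Hence $u(z)+j-1\le u(b)\le k-1$. By (6) and (7), the cycle has length

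$$p(z)+j\le d(z)+1+k-u(z)\le k.$$

The second assertion holds because the two chains of $a$ share only $a$. $\square$

A *gadget* consists of two states $a^-,a^+$ for each node $a$ of $T$, together with one or more *middle states* $\mu$. It has the following arcs.

- The arcs $(s,a^-)$ have cost $a-1$.
- From $a^-$, an arc of cost 0 leads to the minus state of the next node of the ascending chain. If $p(a)=1$, arcs of cost 0 lead to all middle states instead.
- The arcs $(\mu,b^+)$ have cost $-b$, and the arcs $(\mu,t)$ have cost 0.
- From $b^+$, an arc of cost 0 leads to the plus state of the next node of the descending chain, or to $t$ if $q(b)=1$.

The routes through a given middle state are $R(a,b)$ for $1\le a\le m$ and $0\le b\le m$, where $b=0$ denotes the direct arc to $t$. For $b\geq1$, the customer sequence is $S(a,b)$. In all cases,

$$c(R(a,b))=a-1-b. \tag{8}$$

By Lemma 3, every route of negative cost has a cycle of length at most $k$.

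To give a customer a *singleton route*, we add a new state of that customer, joined only to $s$ and $t$.

### 6.2. Lower Bound for General $k$

**Theorem 3** *For $w\ge3$, we have $\Delta(k,w)\ge(C_k-1)w$. This holds even for instances whose routes have at most $2k-1$ customer visits. The bound is tight for $k=2$ and $k=3$.*

**Proof:** Take $w$ gadgets on disjoint sets of customers, each with one middle state. All middle states belong to one additional customer $h$. Give every other customer a singleton route of cost 0. The width is $w$, and (7) bounds the route lengths.

Every $k$-cycle-free route has nonnegative cost. One route $R(1,0)$, completed by singleton routes, is an elementary solution of cost 0. Thus $lb(k)=0$.

Suppose that some tree customer $a$ is missing from $N_h$. By Lemma 3 and (F), the route $R(a,a)$ in its gadget is an ng-route. Assign weight $1/2$ to this route and weight $1/2$ to $R(1,0)$ in another gadget. Customer $h$ is then covered exactly once, and every other customer at most once. Singleton routes complete the solution. By (8), $lb(\mathcal N)\le-1/2$.

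A matching system must therefore have all $mw$ tree customers in $N_h$. Tightness for $k=2,3$ follows from Theorem 1, because $C_2-1=1$ and $C_3-1=4$. $\square$

Theorems 1–3 prove (1). For routes with at most $2k-1$ visits, Theorems 2(b) and 3 place the worst-case size between $\Omega(k^{-3/2}4^kw)$ and $O(k\,4^kw)$.

### 6.3. Instances That Require Complete Neighborhoods

In Theorem 3, only one neighborhood is forced to be large. The same gadget can force all of them to be complete.

**Theorem 4** *For every integer $r\ge1$, there is an instance with $n=r(C_k-1)$ customers and width $2r+5$ on which a system matches $k$-cycle elimination if and only if $N_v=V$ for all $v$.*

**Proof:** Divide the customers into $r$ groups of size $m$. List the nodes of $T$ so that ancestors precede descendants. For each group build two gadgets, assigning its customers to this list once in increasing and once in decreasing order. Give every customer a middle state in each of the $2r$ gadgets, and a singleton route of cost 0. Each customer has $2r+4+1$ states, and $lb(k)=0$.

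Suppose that $u\notin N_v$. In at least one of the two gadgets of the group of $u$, customer $v$ is not assigned to an ancestor of the node $a$ carrying $u$. The route $R(a,a)$ through the middle state of $v$ in that gadget is an ng-route of cost $-1$. Giving it weight $1/2$ and adding singleton routes shows that $lb(\mathcal N)<0$.

Conversely, complete neighborhoods admit only elementary routes, so they match $k$-cycle elimination. $\square$

**Remark 1** With complete neighborhoods, ng-route pricing is the ESPPRC. By Theorem 4, this can be unavoidable for $k=2$ at width $2n+5$. Taking $r=1$, it can also be unavoidable at width 7 for $k=\log_4n+O(\log\log n)$.

## 7. Extensions

### 7.1. Cuts and Branching Constraints

Lemma 1 holds for arbitrary arc costs. Theorems 1 and 2 therefore remain valid when (3) contains additional linear constraints on the arc flows, provided that it stays feasible with elementary routes. The dual prices of these constraints are simply included in $\bar c$. This covers fleet-size constraints, capacity cuts, 2-path cuts, and branching on arc flows. The neighborhoods then depend on the added constraints.

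### 7.2. Approximate Matching

Exponential size is needed even to obtain a positive fraction of the bound on instances with nonnegative costs. This remains true if all shorter cycles are eliminated in addition.

**Theorem 5** *For every $k\ge3$, there is an instance of width 3 with arc costs in $\{0,1\}$ such that $lb(k)=1$, while $lb(\mathcal N)=0$ for every system of size at most $2^{k-2}-2$. The latter value remains 0 if the ng-routes must also be $(k-1)$-cycle-free.*

**Proof:** Let $d=k-2$. The customers are a hub $h$, the nonempty binary strings of length at most $d$, and a customer $z_x$ for each $x\in\{0,1\}^d$. Write $x_i$ for the prefix of $x$ of length $i$, and $\bar x_i$ for that prefix with its last bit reversed.

Use one state of $h$ and, for each other customer, one state before and one after it. Join them by arcs of cost 0 to create the routes

$$(s,\ z_x,\ x_d,\dots,x_1,\ h,\ z_y,\ \bar y_d,\dots,\bar y_1,\ t),\qquad x,y\in\{0,1\}^d.$$

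No other routes arise, because every state except that of $h$ has a unique successor. Add singleton routes of cost 1 for $h$ and of cost 0 for all other customers.

If $x$ and $y$ first differ in bit $i$, then $x_i=\bar y_i$. This gives a cycle of length $i+(d-i+2)=k$. If $x=y$, the only repeated customer is $z_x$, again at distance $k$. Thus the only $k$-cycle-free route through $h$ is its singleton route, and $lb(k)=1$.

If the size of $\mathcal N$ is at most $2^d-2$, two customers $z_x$ are missing from $N_h$. The two corresponding routes with $y=x$ are $(k-1)$-cycle-free ng-routes. Weight $1/2$ on each, completed by singleton routes, gives a solution of cost 0. $\square$

## 8. Application: The Vehicle-Routing Problem with Time Windows

Consider the VRPTW with integer windows, positive integer travel times, and waiting allowed. Suppose that each customer window contains at most $w$ integers. Without a capacity constraint, discretizing the earliest service times gives width at most $w$, so Theorems 1 and 2 apply. With nonnegative integer demands and vehicle capacity $\kappa$, they apply with width $w(\kappa+1)$.

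The lower bound needs a further argument, because in the VRPTW all visits to a customer have the same outgoing arcs.

**Theorem 6** *Let $w\ge k(k+4)$. There is an uncapacitated VRPTW instance with nonnegative costs, positive integer travel times, and at most $w$ integers per customer window, on which every system matching $k$-cycle elimination has size at least*

$$(\lfloor w/k\rfloor-k)(C_k-1).$$

*Its digraph is not complete, and the triangle inequality is not imposed.*

**Proof:** Put $W=\lfloor w/k\rfloor-k\ge4$ and $\Lambda=k+W$. Take copies $0,\dots,W-1$ of $T$, a hub $h$, and two auxiliary customers $a',a''$ for each tree customer $a$. Vehicles leave $s$ at time 0, and the deadline at $t$ is not binding.

The hub has window $[k,\Lambda-1]$. Customer $a$ in copy $g$ has window

$$[\,k+g-p(a),\ \ k+g+\Lambda(k-q(a))\,].$$

Its auxiliary customers have windows $[\Lambda,\Lambda]$ and $[\Lambda+2,\Lambda+2]$. By (7), each window contains at most $\Lambda k\le w$ integers. Table 1 lists the arcs.

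*Table 1: Arcs Associated with Customer $a$ of Copy $g$*

| Arc | Time | Cost |
|---|---|---|
| $(s,a)$ | $1$ | $a-1+m(W-1-g)+m(k-1-p(a))$ |
| fast arc from $a$ to the next node of its ascending chain, or to $h$ if $p(a)=1$ | $1$ | $m$ |
| $(h,a)$ | $\Lambda(k-q(a))$ | $m-a+mg$ |
| slow arc from $a$ to the next node of its descending chain, or to $t$ if $q(a)=1$ | $\Lambda$ | $0$ |
| $(s,a')$, $(a',a)$, $(a,a'')$, $(a',a'')$, $(a'',t)$ | $1$ | $0$ |

After an auxiliary customer, a slow arc, or an arc leaving $h$, it is too late to reach $h$. A route therefore visits $h$ at most once. If it does, it starts with the ascending chain of some $a$ in a copy $g$ and reaches $h$ no earlier than $k+g$.

The route continues to some $b$ in a copy $g'$, and the deadline of $b$ forces $g'\ge g$. The time at $b$ is at least $\Lambda+2$, so no auxiliary customer can follow. If the route uses $f$ fast arcs after $h$, its cost is

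$$z+(a-1-b)+m(g'-g)+mf,\qquad\text{where } z=m(W+k-1). \tag{9}$$

Since $a-1-b\ge-m$, this is less than $z$ only if $g'=g$, $f=0$, and $a\le b$. The customer sequence is then $S(a,b)$, which has a cycle of length at most $k$. All costs are nonnegative, so $lb(k)\ge z$.

Conversely, every choice with $g'\ge g$ and $f=0$ is time-feasible, because the deadlines increase by $\Lambda$ along a descending chain. In particular, the choice $a=1$, $b=m$, $g'=g+1$ gives an elementary route of cost $z$. If a tree customer $a$ is covered to an extent $\theta\le1$, we complete its coverage and that of $a',a''$ at cost 0. For this we give weight $1-\theta$ to $(s,a',a,a'',t)$ and weight $\theta$ to $(s,a',a'',t)$. Hence the elementary master is feasible.

Now suppose that a tree customer $a$ is missing from $N_h$. The sequence $S(a,a)$ gives an ng-route of cost $z-1$. Since $W\ge4$, there are two consecutive copies other than that of $a$, and they provide an elementary route of cost $z$. Give both routes weight $1/2$ and complete the solution as above. Then $lb(\mathcal N)\le z-1/2<lb(k)$.

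A matching system therefore has all $Wm$ tree customers in $N_h$. $\square$

## 9. Conclusions

We have compared $k$-cycle elimination and ng-routes through the bounds they deliver. In an acyclic discretized network of width $w$, neighborhoods of size $2^{O(k)}w$ always suffice to reach the $k$-cycle bound, however many customers there are. The reason is that a state needs to remember only the customers on which the cost of its best compatible path depends. For $w\ge3$, both the linear dependence on $w$ and the exponential dependence on $k$ are necessary, and the sizes $w$ and $4w$ are exact for $k=2$ and $k=3$.

These are worst-case results about neighborhoods chosen for the instance. They do not show that nearest-customer neighborhoods suffice, or that pricing with the constructed neighborhoods is faster. Two questions remain open. The first is the exact growth rate of $\Delta(k,w)/w$ for routes of unrestricted length. The second is whether Euclidean instances, with costs equal to travel times, admit substantially smaller neighborhoods.
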